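\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage[ruled,noend,noline]{algorithm2e}

\spnewtheorem{assumption}[theorem]{Assumption}{\bfseries}{\rmfamily}
\spnewtheorem{examplebf}[theorem]{Example}{\bfseries}{\rmfamily}

\newcommand{\bV}{\mathbb{V}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\Sets}{\mathsf{Set}}
\newcommand{\Ord}{\mathsf{Ord}}
\newcommand{\Imin}{I_{\min}}
\newcommand{\ud}{\triangleq}
\DeclareMathOperator{\post}{\mathsf{post}}
\DeclareMathOperator{\pret}{\widetilde{\mathsf{pre}}}
\DeclareMathOperator{\Eq}{Eq}
\DeclareMathOperator{\Reach}{Reach}

\begin{document}

\title{Quantified Equality Invariants of Bounded Degree:\\ Decidability and Synthesis over Well-Quasi-Ordered Shapes}
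\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
The existence of a safe inductive invariant is known to be decidable for Karr's affine equalities, which relate finitely many numerical variables, and for universal formulae over well-quasi-ordered structures without numerical data. We prove decidability for their combination. Our programs act on unboundedly many cells that store numbers. The cells form a set, an array, a forest of linked lists, or a member of any decidable hereditary class that is well-quasi-ordered under finite labellings. Initial states, transitions and error states are given by $\exists^*\forall^*$ formulae over cells, with arbitrary semialgebraic conditions on real data. Invariants are conjunctions of clauses $\forall\bar x\,(G\rightarrow p=0)$, where $G$ is a quantifier-free condition on the arrangement and labels of the cells $\bar x$, and $p$ is a polynomial of a given maximal degree in their data. Neither the number of quantifiers nor the coefficients are bounded. The result also holds for affine equalities and linear integer or rational arithmetic. It follows from a cutoff principle: every such invariant can be truncated to a computable number of quantifiers. The problem is $\mathbf{F}_\omega$-complete for sets and $\mathbf{F}_{\omega^\omega}$-complete for arrays. Over the reals and the integers it stays decidable if one adds inequality templates with a fixed number of quantifiers. It becomes undecidable if the degree is unbounded, or if lower bounds or congruences on a single variable may occur under unboundedly many quantifiers.
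\end{abstract}

\section{Introduction}

A verification tool looks for inductive invariants in a restricted language, its abstract domain \cite{CC79}. When the search fails, either the heuristics were too weak or the domain contains no proof. Telling these two cases apart is the \emph{Monniaux problem} \cite{Mon19,Fij19}: given a program and a set of error states, does the domain contain an inductive invariant that excludes the errors? The problem is undecidable for quantifier-free linear integer arithmetic \cite{Sho18}, for semilinear sets \cite{Fij19} and for convex polyhedra \cite{Mon19,Mon26}.

Ranzato \cite{Ran20} studies two sources of decidability. If the domain has no infinite ascending chain, a forward iteration of best abstract transformers finds the least invariant. This applies to Karr's affine equalities \cite{Karr76,MS04}, even for guarded programs whose safety is undecidable. If the domain is closed under unions and has no infinite descending chain, a backward iteration finds the greatest safe invariant. This explains the algorithm of Padon et al.\ \cite{Pad16} for universally quantified invariants of linked lists. The first example has arithmetic but only finitely many variables. The second has unboundedly many memory cells but no arithmetic.

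Programs over arrays, lists or families of processes typically need both, as in
\[
\forall x,y,z.\ x<y<z\wedge H(x)\wedge H(y)\wedge H(z)\ \rightarrow\ a[x]+a[y]+a[z]=t .
\]
Quantified liftings of numerical domains have been used in sound but incomplete analyses \cite{GMT08}, and backward search in array-based systems is known to terminate when the configurations, data included, are well-quasi-ordered \cite{GR10}. Neither of the two methods above applies to the quantified version of Karr's domain. It has infinite ascending chains and infinite antichains, and it is not closed under unions. As we shall see, a greatest safe invariant need not exist, and the least invariant exists but cannot be computed. To our knowledge, no decision procedure was known for a domain that offers both unbounded quantification and arbitrary affine relations among numerical data, for programs with data guards.

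\paragraph{\textbf{Main Contributions.}}
We prove that the Monniaux problem for this domain is decidable, and that an invariant can be synthesized whenever one exists (Theorem~\ref{th-main}). The result covers polynomial equalities of any given degree for real data with semialgebraic guards and updates, and affine equalities for integer or rational data with linear guards and updates. Data may be attached to single cells or, as in a matrix, to tuples of cells. There are two structural hypotheses, both as in \cite{Pad16}. Programs are given by $\exists^*\forall^*$ formulae over cells, and the arrangements of cells range over a decidable hereditary class that is well-quasi-ordered under finite labellings. In particular, the indices of an array are modelled as a linear order, with no arithmetic on them.

The main step is a \emph{cutoff principle} (Theorem~\ref{th-cutoff}). For every safe inductive invariant in the domain there is a number $k$, below a computable bound, such that its consequences with at most $k$ quantifiers again form a safe inductive invariant. The bound does not depend on the arithmetic of the program. Its proof uses descending chains, as the backward method does. Below the bound the domain has finite height, so that the forward method can take over.

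We also determine the cost and the limits of this result.
\begin{enumerate}[(i)]
\item The problem is $\mathbf{F}_\omega$-complete for unordered cells and $\mathbf{F}_{\omega^\omega}$-complete for arrays (Theorem~\ref{th-complexity}). The lower bounds use no data, so arithmetic does not change the complexity class.
\item Over $\bR$ and $\bZ$, decidability is preserved if invariants may also contain inequality templates with unknown parameters and a fixed number of quantifiers (Theorem~\ref{th-templates}).
\item With unboundedly many quantifiers, lower bounds or congruences on one global variable make the problem undecidable. The degree bound cannot be dropped either (Theorem~\ref{th-undec}).
\end{enumerate}

\section{Background}

\subsection{Orders and Abstract Inductive Invariants}

A sequence $x_1,x_2,\dots$ in a quasi-order is \emph{bad} if there are no $i<j$ with $x_i\leq x_j$. A \emph{well-quasi-order} (wqo) is a quasi-order with no infinite bad sequence. ACC and DCC denote the ascending and descending chain conditions.

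Consider a set of states $\Sigma$, a transition relation $\tau$, and sets $\Init,\Bad\subseteq\Sigma$. For $X\subseteq\Sigma$, $\post(X)$ is the set of successors of states in $X$, and $\pret(X)$ is the set of states all of whose successors lie in $X$. A set $I$ is \emph{inductive} if $\Init\cup\post(I)\subseteq I$, and \emph{safe} if $I\cap\Bad=\varnothing$. The Monniaux problem for a domain $A\subseteq\wp(\Sigma)$ asks whether $A$ has a safe inductive element. If $A$ is closed under arbitrary intersections, that is, $A$ has best approximations, then $A$ has a least inductive element and the question is whether this element is safe. This is the abstract inductive invariant principle of \cite{Ran20}.

\subsection{Shapes}

All structures are finite and relational, over a finite signature. Their elements are called \emph{cells} and are drawn from $\bN$, and $|s|$ is the number of cells of $s$. Nullary relations and structures with no cell are allowed. An \emph{embedding} is an injective map that preserves and reflects all relations, including the nullary ones. A \emph{label} is an additional nullary or unary predicate. Throughout the paper, $\cK$ is a fixed class of structures with the following properties.

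\begin{assumption}\label{assu}
$\cK$ is closed under isomorphisms and induced substructures, and membership in $\cK$ is decidable. For every finite set of labels, embeddability is a wqo on the expansions of members of $\cK$ by these labels. \qed
\end{assumption}

By Dickson's lemma, this holds for the class $\Sets$ of finite sets, which models anonymous processes. By Higman's lemma, it holds for the class $\Ord$ of finite linear orders, which models arrays. By Kruskal's theorem, it holds for finite forests with the ancestor relation, which model acyclic singly linked lists as in \cite{Pad16}.

\subsection{Programs}

Data range over a structure $\bV$, and coefficients of invariants range over a field $\bF\supseteq\bV$. We consider $\bV=(\bR,0,1,+,\cdot,<)$ with $\bF=\bR$, and $\bV=(\bQ,0,1,+,<)$ or $\bV=(\bZ,0,1,+,<)$ with $\bF=\bQ$. In all three cases, quantifier elimination decides satisfiability of first-order formulae and produces a satisfying assignment, in primitive recursive time. Over $\bR$ this assignment consists of real algebraic numbers.

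A program declares finitely many labels and finitely many \emph{data fields}, each with an arity. A field of arity $0$ is a global variable. A \emph{shape} is an expansion of a member of $\cK$ by the declared labels. We refer to valuations of the nullary labels as \emph{locations}, and to valuations of the unary labels at a cell as \emph{colours}. A \emph{state} $\sigma\in\Sigma$ is a shape together with a value $a[\bar x]\in\bV$ for each field $a$ and each tuple $\bar x$ of cells of the arity of $a$. Its \emph{restriction} to a set $Y$ of cells is written $\sigma|Y$; the location and the global variables are retained.

A \emph{guard} is a Boolean combination of equalities between cell variables and atoms of the shape signature. A \emph{local formula} may also use atoms $\chi(t_1,\dots,t_n)$, where $\chi$ is a first-order formula of $\bV$ and each $t_i$ is a field term $a[\bar x]$. A \emph{universal formula} is a finite conjunction of formulae $\forall\bar z.\psi$, where $\psi$ is local and $\bar z$ is a possibly empty tuple of cell variables. An \emph{$\exists^*\forall^*$ sentence} is a finite disjunction of sentences $\exists\bar y.\vartheta$ with $\vartheta$ universal.

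A \emph{program} specifies $\Init$, $\Bad$ and $\tau$ by $\exists^*\forall^*$ sentences. The sentence for $\tau$ uses two copies of the relations and fields, and relates states with the same cells. A transition may thus select some cells, test a condition on all cells, and update all relations and data at once. Pointers are modelled by labels that hold at one cell, and allocation by a colour for free cells.

We write $c\geq1$ for a bound on the lengths of the tuples $\bar y$ in a program. Universal formulae are preserved by restriction. Taking for $W$ the existential witnesses, we get:
\begin{quote}
\textbf{(W)}\quad If $(\sigma,\sigma')\in\tau$, there is a set $W$ of at most $c$ cells such that $(\sigma|Y,\sigma'|Y)\in\tau$ for every set of cells $Y\supseteq W$. The same holds for $\sigma\in\Init$ and for $\sigma\in\Bad$.
\end{quote}

A set $J\subseteq\Sigma$ is \emph{$n$-local} if a state belongs to $J$ exactly when all its restrictions to at most $n$ cells do. Such a set is closed under restriction and is $n'$-local for all $n'\geq n$. Intersections of $n$-local sets are $n$-local. A sentence $\forall\bar z.\psi$ with $\psi$ local and $|\bar z|\leq n$ defines an $n$-local set.

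\begin{lemma}\label{lem-small}
An $n$-local set $J$ is inductive iff it contains all states of $\Init\cup\post(J)$ with at most $n+c$ cells. It is safe iff it contains no state of $\Bad$ with at most $c$ cells.
\end{lemma}
\begin{proof}
Let $\sigma'\in\Init\cup\post(J)$ and $\sigma'\notin J$. Choose $X$ with $|X|\leq n$ and $\sigma'|X\notin J$, and let $W$ be given by (W). As $J$ is closed under restriction, $\sigma'|(X\cup W)$ is in $\Init\cup\post(J)$ and not in $J$. For safety, restrict a state of $J\cap\Bad$ to its set $W$. \qed
\end{proof}

\section{The Domain of Quantified Equalities}

\subsection{Clauses}

As in the treatment of bounded degree by M\"uller-Olm and Seidl \cite{MS04}, we view polynomial equalities as linear relations among monomials. It costs nothing to allow more general terms. A \emph{feature} of arity $l$ is an expression $\varphi(x_1,\dots,x_l)=f(t_1,\dots,t_n)$, where $f:\bV^n\to\bV$ is first-order definable in $\bV$ and the $t_i$ are field terms in the variables $x_1,\dots,x_l$. Fix a finite list $\Phi=(\varphi_1,\dots,\varphi_m)$ of features that contains the nullary constant $1$, and let $r$ be the largest arity in it.

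\begin{definition}
A \emph{clause} of \emph{width} $k$ is a sentence
\[
\forall x_1,\dots,x_k.\ G(x_1,\dots,x_k)\rightarrow\textstyle\sum_i\lambda_i\,\varphi_{p_i}(\bar x_i)=0 ,
\]
where $G$ is a guard, the sum is finite, $\lambda_i\in\bF$, and the $\bar x_i$ are tuples of the quantified variables. $L_k$ is the family of sets of states defined by finite conjunctions of clauses of width at most $k$, and $L\ud\bigcup_kL_k$.
\end{definition}

If $\Phi$ is the list $\Phi_d$ of all products of at most $d$ field terms, up to renaming of variables, then clauses are the quantified polynomial equalities of degree at most $d$. Here $d$ is arbitrary over $\bR$, and $d=1$ over $\bQ$ and $\bZ$. The conclusion $1=0$ forbids a pattern of cells. Hence $L$ consists of the universal invariants of \cite{Pad16} when there are no fields, while for $\Phi_1$ the family $L_0$ is Karr's domain at each location. Other features are useful too. For instance, the $0/1$-valued indicator of $a[x]>a[y]$ allows a clause to say that an array is sorted.

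\begin{examplebf}
Let $\cK=\Sets$. Take locations $q_1,\dots,q_u$, a unary label $H$ for the holders of a share, a unary field $a$ and a global variable $t$. Initially, at $q_1$, there is one holder $x$, and $a[x]=t$. At $q_j$, a holder may split its share with a new holder and move to $q_{j+1}$, or two holders may merge their shares and move to $q_{j-1}$. Two holders may also redistribute their shares by any definable rule that preserves their sum. The property is that $a[x]=t$ for every holder $x$ at $q_1$. It is proved by the clauses stating that at $q_j$ there are at most $j$ holders, and that any $j$ distinct holders satisfy $a[x_1]+\dots+a[x_j]=t$. The width of this invariant grows with $u$, although a transition selects only two cells. \qed
\end{examplebf}

\begin{examplebf}
Let $\cK=\Sets$ and $\Phi=\Phi_1$, with two global variables as the only fields. The sets ``at most $k$ cells'' form an infinite ascending chain in $L$. The lines through the origin form an infinite antichain, and $\Sigma$ is the only element of $L$ that contains two of them. Let $\Init$ be the origin, $\Bad$ the point $(1,0)$, and $\tau=\varnothing$. All these lines but one are safe and inductive, so there is no greatest safe inductive element. \qed
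\end{examplebf}

We use the following normal form. For a shape $s$, let $E(s)$ be the $\bF$-vector space whose basis is the set of formal pairs $(\varphi,\bar x)$, with $\varphi\in\Phi$ and $\bar x$ a tuple of cells of $s$ of the arity of $\varphi$. We write $e(\varphi,\bar x)$ for the coordinates of $e\in E(s)$. A state $\sigma$ \emph{satisfies} $(s,e)$ if
\[
\textstyle\sum_{\varphi,\bar x}e(\varphi,\bar x)\,\varphi^\sigma(h(\bar x))=0\quad\text{for every embedding $h$ of $s$ into the shape of $\sigma$,}
\]
where $\varphi^\sigma$ is the value of $\varphi$ in $\sigma$. This is a clause of width $|s|$, whose guard is the complete quantifier-free description of $s$. Conversely, splitting a guard into complete descriptions turns a clause of width $k$ into finitely many pairs $(s,e)$ with $|s|\leq k$.

For $X\subseteq\Sigma$, let $\Eq_X(s)$ be the subspace of all $e\in E(s)$ such that every state of $X$ satisfies $(s,e)$. An embedding $h:s\to t$ induces a linear map $h_*:E(s)\to E(t)$ by $(\varphi,\bar x)\mapsto(\varphi,h(\bar x))$. Since embeddings compose,
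\begin{equation}\label{eq-push}
h_*(\Eq_X(s))\subseteq\Eq_X(t).
\end{equation}
Let $\mu_k(X)$ be the set of states that satisfy all pairs $(s,e)$ with $|s|\leq k$ and $e\in\Eq_X(s)$. There are finitely many such shapes up to isomorphism, and each $E(s)$ has finite dimension. Hence $\mu_k(X)$ is the least element of $L_k$ that contains $X$. An element $I$ of $L_k$ is determined by the spaces $\Eq_I(s)$ with $|s|\leq k$, so $L_k$ has height at most $\sum_{|s|\leq k}\dim E(s)$, summed over isomorphism types.

\subsection{Descending Chains}

We now turn descending chains of $L$ into bad sequences of labelled shapes. Deriving a chain condition in algebra from a wqo is the method behind the equivariant basis theorems of Cohen \cite{Coh67}, Aschenbrenner and Hillar \cite{AH07}, Sam and Snowden \cite{SS17}, Laudone and Snowden \cite{LS23}, and Ghosh and Lasota \cite{GL24}. Those proofs use leading terms with respect to an order that is compatible with embeddings. Assumption~\ref{assu} does not mention such an order, and we also need to track sizes. We therefore give a direct argument, in which flags replace leading terms.

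Let $0\neq e\in E(s)$. Let $p$ be the largest index such that $\varphi_p$ occurs in $e$, let $l$ be the arity of $\varphi_p$, and let $Z\ud\{\bar x\mid e(\varphi_p,\bar x)\neq0\}$. A \emph{flag} of $e$ is a choice of a tuple $\bar x=(x_1,\dots,x_l)\in Z$. It determines the sets
\[
X_i\ud\{y\mid\text{some tuple of $Z$ begins with }x_1,\dots,x_{i-1},y\}\qquad(1\leq i\leq l).
\]
The \emph{rank} of the flag is $(p,|X_1|,\dots,|X_l|)$. Ranks are well-ordered lexicographically.

A \emph{marked shape} is an expansion of a shape by $m$ further nullary labels and $2r$ further unary labels. The marked shape of a flag is obtained from $s$ by using the nullary labels to record $p$ and the unary labels to record $X_1,\{x_1\},\dots,X_l,\{x_l\}$. Unused unary labels are empty.

\begin{lemma}[\textbf{Elimination}]\label{lem-elim}
Let $\bar x$ be a flag of $e\in E(s)$ and $\bar y$ a flag of $f\in E(t)$. Let $h$ embed the marked shape of the first flag into that of the second. Then there is $\lambda\in\bF$ such that $f-\lambda h_*(e)$ is zero or has a flag of smaller rank than the flag $\bar y$ of $f$.
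\end{lemma}
\begin{proof}
Let $X_i$ and $Y_i$ be the sets of the two flags. Because $h$ respects the marks, the flags have the same index $p$, and $h(\bar x)=\bar y$ and $h(X_i)\subseteq Y_i$. Put $\lambda\ud f(\varphi_p,\bar y)/e(\varphi_p,\bar x)$ and $f'\ud f-\lambda h_*(e)$. No feature of index above $p$ occurs in $f'$. If $\varphi_p$ does not occur either, we are done.

Otherwise $Z'\ud\{\bar z\mid f'(\varphi_p,\bar z)\neq0\}$ is nonempty and does not contain $\bar y$. In particular $l\geq1$. Let $Y'_i$ be the set of all $y$ such that some tuple of $Z'$ begins with $y_1,\dots,y_{i-1},y$. Such a tuple has a nonzero coefficient in $f$ or in $h_*(e)$. In the first case $y\in Y_i$. In the second case, since $h$ is injective, the tuple is the image of one that begins with $x_1,\dots,x_{i-1}$, and so $y\in h(X_i)\subseteq Y_i$. Thus $Y'_i\subseteq Y_i$ for all $i$.

As $\bar y\notin Z'$, there is a least $i$ with $y_i\notin Y'_i$, and then $Y'_i\subsetneq Y_i$. Some tuple of $Z'$ begins with $y_1,\dots,y_{i-1}$: for $i=1$ because $Z'\neq\varnothing$, and for $i>1$ because $y_{i-1}\in Y'_{i-1}$. This tuple is a flag of $f'$ whose rank begins with $(p,|Y'_1|,\dots,|Y'_i|)$, which is lexicographically smaller than $(p,|Y_1|,\dots,|Y_i|)$. \qed
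\end{proof}

\begin{lemma}\label{lem-chain}
Let $I_0\supsetneq I_1\supsetneq I_2\supsetneq\cdots$ be a finite or infinite chain with $I_j\in L_{k_j}$. Then there is a bad sequence $t_1,t_2,\dots$ of marked shapes, with one term for each strict inclusion, such that $|t_j|\leq k_j$.
\end{lemma}
\begin{proof}
For $j\geq1$, one of the pairs that define $I_j$ fails in some state of $I_{j-1}$. So there is a shape $s_j$ with $|s_j|\leq k_j$ for which
\[
D_j\ud\Eq_{I_j}(s_j)\smallsetminus\Eq_{I_{j-1}}(s_j)
\]
is nonempty. Note that $0\notin D_j$. Among all flags of all vectors of $D_j$, choose one of least rank. Let $e_j$ be its vector and $t_j$ its marked shape.

Suppose that $h$ embeds $t_i$ into $t_j$ for some $i<j$. By \eqref{eq-push} and $I_j\subseteq I_{j-1}\subseteq I_i$,
\[
h_*(e_i)\in\Eq_{I_i}(s_j)\subseteq\Eq_{I_{j-1}}(s_j)\subseteq\Eq_{I_j}(s_j).
\]
Hence $e_j-\lambda h_*(e_i)\in D_j$ for every $\lambda$. For the $\lambda$ of Lemma~\ref{lem-elim}, this vector has a flag of smaller rank than the chosen one, a contradiction. \qed
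\end{proof}

\begin{corollary}\label{cor-dcc}
$L$ satisfies DCC and is closed under arbitrary intersections. In particular, every program has a least inductive element $\Imin\in L$.
\end{corollary}
\begin{proof}
DCC follows from Lemma~\ref{lem-chain} and Assumption~\ref{assu}. Since $L$ is closed under finite intersections, every subfamily of $L$ has a minimal finite intersection, and this equals the intersection of the whole subfamily. \qed
\end{proof}

\section{The Cutoff Principle}

For $k\in\bN$, let $\ell(k)$ be the greatest length of a bad sequence $t_1,t_2,\dots$ of marked shapes with $|t_j|\leq k+jc$ for all $j$, and define
\[
\kappa(k)\ud k+c\cdot\ell(k).
\]
Up to isomorphism of their terms, these sequences form a finitely branching tree, which has no infinite branch by Assumption~\ref{assu}. By K\"onig's lemma the tree is finite. Since $\cK$ is decidable, the tree can be constructed, so $\kappa(k)$ is computable. It depends only on $\cK$, $k$, $c$, $m$, $r$ and the declared labels.

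We compare an invariant $I$ with its truncations $\mu_n(I)$. A truncation need not be inductive, but one transition loses at most $c$ quantifiers. This observation is the small model argument of view abstraction \cite{AHH13}. Lemma~\ref{lem-chain} then shows that at some width below $\kappa(k)$ nothing is lost. The extra conjunct $T$ in the statement will be used in Section~\ref{sec-templates}; until then $T=\Sigma$.

\begin{theorem}[\textbf{Cutoff Principle}]\label{th-cutoff}
Let $\cK$ satisfy Assumption~\ref{assu}. Let $k\geq c$, let $T\subseteq\Sigma$ be $k$-local, and let $I\in L$ be such that $T\cap I$ is inductive. Then there is $n$ with $k\leq n\leq\kappa(k)$ such that $T\cap\mu_n(I)$ is inductive. If $T\cap I$ is safe, then so is $T\cap\mu_n(I)$.
\end{theorem}
\begin{proof}
We first note that, for every $n$,
\begin{equation}\label{eq-small}
\text{a state with at most $n$ cells that belongs to $\mu_n(I)$ belongs to $I$.}
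\end{equation}
Indeed, let $(s,e)$ be one of the pairs that define $I$. If $|s|\leq n$, the state satisfies it by the definition of $\mu_n$. If $|s|>n$, the state satisfies it because $s$ has no embedding into its shape.

Put $I_j\ud\mu_{k+jc}(I)$, so that $I_0\supseteq I_1\supseteq\dots\supseteq I$. The set $T\cap I_j$ is $(k+jc)$-local. We claim that
\begin{equation}\label{eq-step}
\post(T\cap I_{j+1})\subseteq T\cap I_j .
\end{equation}
Let $\sigma\in T\cap I_{j+1}$ and $(\sigma,\sigma')\in\tau$. Let $X$ be any set of at most $k+jc$ cells, and let $Y\ud X\cup W$ with $W$ given by (W). Then:
\begin{align*}
\sigma|Y&\in T\cap I_{j+1}&&\text{[closure under restriction]}\\
\sigma|Y&\in T\cap I&&\text{[by \eqref{eq-small}, as $|Y|\leq k+(j+1)c$]}\\
\sigma'|Y&\in T\cap I&&\text{[by (W), as $T\cap I$ is inductive]}\\
\sigma'|X&\in T\cap I_j&&\text{[closure under restriction, and $I\subseteq I_j$]}
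\end{align*}
As $X$ was arbitrary, locality gives $\sigma'\in T\cap I_j$. This proves \eqref{eq-step}.

If all inclusions in $I_0\supseteq\dots\supseteq I_{\ell(k)+1}$ were strict, Lemma~\ref{lem-chain} would give a bad sequence of length $\ell(k)+1$ with $|t_j|\leq k+jc$, contrary to the definition of $\ell(k)$. So $I_j=I_{j+1}$ for some $j\leq\ell(k)$. Take $n\ud k+jc$. By \eqref{eq-step}, $T\cap I_j$ is closed under $\post$, and it contains $T\cap I\supseteq\Init$.

Finally, if $T\cap I_j$ is not safe, then by Lemma~\ref{lem-small} it contains a state of $\Bad$ with at most $c\leq n$ cells. By \eqref{eq-small} this state lies in $T\cap I$. \qed
\end{proof}

\section{Decidability and Synthesis}

\subsection{The Synthesis Algorithm}

Algorithm~\ref{algo} computes the cutoff and then iterates forward in a domain of finite height, as in \cite{Ran20}. It evaluates best approximations by collecting concrete counterexamples, following Reps, Sagiv and Yorsh \cite{RSY04}.

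\medskip
\begin{algorithm}[H]
\caption{Synthesis of a quantified equality invariant.}\label{algo}
$n:=\kappa(c)$; $S:=\varnothing$\;
\While{some $\sigma\in\Init\cup\post(\mu_n(S))$ with at most $n+c$ cells is not in $\mu_n(S)$}{
$S:=S\cup\{\sigma\}$\;
}
\lIf{$\mu_n(S)$ contains a state of $\Bad$ with at most $c$ cells}{\Return{``no safe inductive invariant in $L$''}}
\Return{$\mu_n(S)$}\;
\end{algorithm}
\medskip

\begin{lemma}\label{lem-loop}
For any value of $n$, all steps of Algorithm~\ref{algo} are effective, and the loop terminates with $\mu_n(S)$ equal to the least inductive element of $L_n$.
\end{lemma}
\begin{proof}
The states in $S$ will have rational or real algebraic data. For each shape $s$ with $|s|\leq n$, the space $\Eq_S(s)$ is the solution set of a homogeneous linear system, with one equation for each embedding of $s$ into a state of $S$. The coefficients are values of definable functions on these data, so we can compute a basis with rational or real algebraic entries. These bases define $\mu_n(S)$.

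Each test involves finitely many shapes, or pairs of shapes, up to isomorphism. Once these are fixed, quantifiers over cells become finite conjunctions and disjunctions. What remains is a first-order formula of $\bV$ in finitely many data values; over $\bZ$ we clear denominators in the clauses. We decide this formula and extract a solution if it has one.

Each round strictly enlarges $\mu_n(S)$, and $L_n$ has finite height, so the loop terminates. At that point $\mu_n(S)$ is inductive by Lemma~\ref{lem-small}. If $J\in L_n$ is inductive, induction on the rounds gives $S\subseteq J$, hence $\mu_n(S)\subseteq J$. \qed
\end{proof}

\begin{theorem}[\textbf{Decidability and Synthesis in $L$}]\label{th-main}
Let $\cK$ satisfy Assumption~\ref{assu}, and let $\bV$ be real arithmetic, linear rational arithmetic or linear integer arithmetic. Given a program and a finite list $\Phi$ of features:
\begin{enumerate}[{\rm (a)}]
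\item Algorithm~\ref{algo} decides whether $L$ has a safe inductive element, and returns one if so;
\item for any given $k$, one can compute $\mu_k(\Imin)$, that is, a finite description of all clauses of width at most $k$ entailed by the least inductive element of $L$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Theorem~\ref{th-cutoff} with $T=\Sigma$ and $k=c$, $L$ has a safe inductive element iff $L_{\kappa(c)}$ has one. This holds iff the least inductive element of $L_{\kappa(c)}$ is safe, which the algorithm checks by Lemmas~\ref{lem-loop} and~\ref{lem-small}.

(b) We may assume $k\geq c$, since $\mu_k(\Imin)=\mu_k(\mu_c(\Imin))$ for $k<c$. Let $J=\mu_{\kappa(k)}(S)$ be the least inductive element of $L_{\kappa(k)}$, computed as in Lemma~\ref{lem-loop}. Theorem~\ref{th-cutoff} gives $n$ with $k\leq n\leq\kappa(k)$ such that $\mu_n(\Imin)$ is inductive. Therefore
\[
\Imin\subseteq J\subseteq\mu_n(\Imin)\subseteq\mu_k(\Imin).
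\]
It follows that $\Eq_{\Imin}(s)=\Eq_J(s)=\Eq_S(s)$ for every shape $s$ with $|s|\leq k$. \qed
\end{proof}

\paragraph{\textbf{Relationship with Completeness.}}
Our programs can simulate counter machines, so their safety is undecidable, and in general $\Imin$ is larger than the best approximation $H\in L$ of the set $\Reach$ of reachable states. The two coincide when $\pret$ maps $L$ into $L$. Indeed, $\Reach\subseteq\pret(H)$ then gives $H\subseteq\pret(H)$, so $H$ is inductive. This happens for $\Phi_d$ when each transition selects cells that satisfy a guard, redefines the relations by guards in a way that always yields a shape, and updates the data by affine expressions. Substituting such an update into a clause gives a clause of no larger degree. For these programs, Theorem~\ref{th-main}~(b) computes all clauses of a given width and degree that hold in every reachable state.

\subsection{Adding Inequalities of Bounded Width}\label{sec-templates}

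A \emph{real template} is a universal sentence whose data formulae may mention finitely many real parameters $\theta$. An example is a fixed number of quantified polynomial inequalities of fixed degree with unknown coefficients. An \emph{integer template} is a finite conjunction of sentences $\forall\bar x.\,G_i(\bar x)\rightarrow\psi_i(\bar x)\leq\theta_i$, where $G_i$ is a guard, $\psi_i$ is a feature, and the $\theta_i$ are independent parameters in $\bZ\cup\{\pm\infty\}$. Examples are intervals and octagons over the data of a fixed number of cells. In both cases $T_\theta$ denotes the set of states defined by the template.

The cutoff in Theorem~\ref{th-cutoff} does not depend on $T$, and so it serves all values of $\theta$ at once. Over $\bR$, this reduces the problem to the familiar case of finitely many unknown coefficients (see \cite[Remark~1]{Mon19}).

\begin{theorem}\label{th-templates}
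Let $\cK$ satisfy Assumption~\ref{assu}. Given a program over $\bR$ and a real template, or a program over $\bZ$ and an integer template, together with a finite list of features, it is decidable whether there are $\theta$ and $I\in L$ such that $T_\theta\cap I$ is safe and inductive.
\end{theorem}
\begin{proof}
Let $k\geq c$ bound the number of quantifiers in each conjunct of the template, and let $n\ud\kappa(k)$. Every $T_\theta$ is $k$-local. By Theorem~\ref{th-cutoff} it suffices to search the family $A\ud\{T_\theta\cap I\mid I\in L_n,\ \theta\text{ arbitrary}\}$, whose elements are $n$-local.

Over $\bR$, an element of $L_n$ is described by $\dim E(s)$ vectors for each shape $s$ with $|s|\leq n$. So $A$ has finitely many real parameters. By Lemma~\ref{lem-small}, being safe and inductive is a first-order condition on them, and its satisfiability is decidable.

Over $\bZ$, we can enumerate $A$ and check each candidate by Lemma~\ref{lem-small}. It remains to show that nonexistence is semidecidable too. For a finite set $S$ of states, let $\theta_i(S)$ be the largest value of $\psi_i$ at a tuple that satisfies $G_i$ in a state of $S$, or $-\infty$ if there is no such tuple. Then $\rho(S)\ud T_{\theta(S)}\cap\mu_n(S)$ is the least element of $A$ that contains $S$, and it is computable. Enumerate all states as $\sigma_1,\sigma_2,\dots$ and put $S_0\ud\varnothing$. Obtain $S_j$ by adding to $S_{j-1}$ those of $\sigma_1,\dots,\sigma_j$ that are initial or are successors of a state in $\{\sigma_1,\dots,\sigma_j\}\cap\rho(S_{j-1})$.

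The union $U\ud\bigcup_j\rho(S_j)$ is inductive, and by induction on $j$ it is contained in every inductive element of $A$. Moreover, $U\in A$. Indeed, the chain $\mu_n(S_j)$ stabilizes, and the bounds $\theta(S_j)$ increase to a limit $\theta$. A state has finitely many tuples, and features take integer values, so $\bigcup_jT_{\theta(S_j)}=T_\theta$. Hence $A$ has no safe inductive element iff some $\rho(S_j)$ meets $\Bad$, which is semidecidable. \qed
\end{proof}

\subsection{Complexity}

We use the fast-growing functions $F_\alpha$ and the classes $\mathbf{F}_\alpha$ of Schmitz \cite{Sch16}. For $\alpha=\omega$ (resp.\ $\alpha=\omega^\omega$), $\mathbf{F}_\alpha$ consists of the problems decidable in time $F_\alpha(p(n))$ with $p$ primitive recursive (resp.\ multiply recursive). Completeness refers to reductions of the same kind as $p$. We rely on the following results.
\begin{enumerate}[(F1)]
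\item Consider bad sequences of vectors in $\bN^D$ (resp.\ of words over $D$ letters, under the subword order) whose $j$-th term has entries (resp.\ length) at most $2^jn$. Their length is at most $F_\alpha(p(D+n))$, for $\alpha=\omega$ (resp.\ $\omega^\omega$) and a fixed $p$ as above \cite{FFSS11,SS11,Sch16}.
\item Applying a primitive recursive function to a bound of the form $F_\alpha(p(n))$ yields a function with a bound of the same form \cite[Lemma~4.6]{Sch16}.
\item Reachability of a control location is $\mathbf{F}_\omega$-hard for lossy counter machines \cite{Sch10} and $\mathbf{F}_{\omega^\omega}$-hard for lossy channel systems \cite{CS08}. It is undecidable whether a lossy counter machine has finitely many reachable configurations \cite{May03}.
\end{enumerate}
These machines start with empty counters or channels, and may lose counter units or messages at any time. The link between lossy counters and universal invariants is due to Padon et al.\ \cite{Pad16}. We need it in the following form.

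\begin{lemma}\label{lem-lossy}
From a lossy counter machine (resp.\ lossy channel system) one can construct, in elementary time, a program over $\Sets$ (resp.\ $\Ord$) without fields, for which $\Imin$ is the set of states that code a reachable configuration.
\end{lemma}
\begin{proof}
A cell is free, or is coloured by a counter (resp.\ by a channel and a letter). The value of a counter is the number of its cells, and the content of a channel is the word spelled by its cells from left to right. Initially all cells are free. An increment colours a free cell, a decrement frees a cell of the counter, and a zero test checks that the counter has no cell. A write colours a free cell that has no cell of that channel to its right. A read frees the leftmost cell of the channel, provided it has the expected letter. These are $\exists^*\forall^*$ transitions.

Let $R$ be the set of states that code a reachable configuration. It is inductive, and it is closed under restriction because the machine is lossy. By Assumption~\ref{assu} it is defined by finitely many forbidden shapes, so $R\in L$.

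Conversely, let $I\in L$ be inductive. We show by induction on runs that $I$ contains \emph{every} state that codes the configuration reached. This is clear for the initial configuration. Let $\sigma$ code the target of a step. For an increment, a write or a zero test, undoing the operation gives a predecessor of $\sigma$ that codes the source. For a decrement or a read, add a cell of the consumed colour, at the left end in the case of $\Ord$, and restore the location. The result codes the source, and $\sigma$ is a restriction of one of its successors. For a loss, $\sigma$ is a restriction of a state that codes the source. As $I$ is closed under restriction, $\sigma\in I$ in all cases. \qed
\end{proof}

\begin{theorem}\label{th-complexity}
For each of the three choices of $\bV$, the Monniaux problem for $L$, with the program and $\Phi$ as input, is $\mathbf{F}_\omega$-complete for $\cK=\Sets$ and $\mathbf{F}_{\omega^\omega}$-complete for $\cK=\Ord$.
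\end{theorem}
\begin{proof}
Hardness follows from Lemma~\ref{lem-lossy} and (F3), with the target location as $\Bad$.

For the upper bounds, code a marked shape over $\Sets$ by the number of cells for each valuation of the unary labels, followed by a unit vector for the valuation of the nullary labels. Code a marked shape over $\Ord$ by the word of the valuations at its cells, preceded by a letter from a disjoint alphabet for the nullary labels. In both cases embeddability is the order on codes, and $D$ is elementary in the input size. The sequences that define $\ell(c)$ have $j$-th codes of size at most $c+jc+1\leq2^j(c+1)$. Thus (F1) bounds $\ell(c)$.

The construction of the tree that defines $\ell(c)$ takes time primitive recursive in $\ell(c)$ and the input size. The height of $L_{\kappa(c)}$, and hence the number of rounds of Algorithm~\ref{algo}, has a bound of the same kind. Each round is primitive recursive in the size of its data. So the total time is primitive recursive in $\ell(c)$ and the input size, and (F2) concludes the proof. \qed
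\end{proof}

The same analysis shows that the width needed by invariants has no primitive recursive bound for $\Sets$, and no multiply recursive bound for $\Ord$: using such a bound in place of $\kappa(c)$ would contradict hardness. For the least invariant there is no computable bound at all, so Theorem~\ref{th-main}~(b) cannot be improved to a computation of $\Imin$.

\begin{corollary}
Already for programs over $\Sets$ without fields, no algorithm computes a finite conjunction of clauses that defines $\Imin$.
\end{corollary}
\begin{proof}
Take the program of Lemma~\ref{lem-lossy}, and suppose that a definition of $\Imin$ of width at most $n$ is given, with $n\geq1$. By $n$-locality, a counter is unbounded iff $\Imin$ contains a state that consists of exactly $n$ cells, all coloured by that counter. This can be checked, contrary to (F3). \qed
\end{proof}

\section{Undecidable Extensions}

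Intervals and congruences are the other classical numerical domains with best approximations. Unlike Karr's domain, they have infinite descending chains on a single variable, namely $g\geq n$ and $g\equiv0\pmod{2^n}$ for $n\in\bN$. We show that under unbounded quantification these chains cause undecidability. They allow an invariant to compare $g$ with the number of cells, and hence to detect that cells have been lost. The reduction adapts the increasing budgets used for reset nets and lossy counter machines \cite{DFS98,May03}. Part~(c) is the standard argument for domains that contain all finite sets (compare \cite{Mon19,Sho18}), and is included to show that the degree bound is needed.

\begin{theorem}\label{th-undec}
Let $\cK=\Sets$. The Monniaux problem is undecidable for every domain that contains all finite conjunctions of the sentences $\forall\bar x.\neg G(\bar x)$ and of the sentences in one of the following families, where $G$ ranges over guards and $n$ over $\bN$:
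\begin{enumerate}[{\rm (a)}]
\item $\forall\bar x.\,G(\bar x)\rightarrow g\geq n$, for programs over $\bZ$, $\bQ$ or $\bR$ whose only field is a global variable $g$;
\item $\forall\bar x.\,G(\bar x)\rightarrow g\equiv0\pmod{2^n}$, for programs over $\bZ$ whose only field is a global variable $g$;
\item polynomial clauses of width $0$ and arbitrary degree, for programs over $\bR$ with two global variables.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider deterministic two-counter machines $M$ that start in state $q_0$ with both counters zero, and that may accept, reject or run forever. Accepting and rejecting machines are recursively inseparable. It is therefore enough to construct a program that has a safe inductive invariant of the stated form if $M$ accepts, and that reaches $\Bad$ if $M$ rejects.

For (c), simulate $M$ in the two variables, and let $\Bad$ be the rejecting location. If $M$ accepts, finitely many pairs of values are reachable at each location, and a finite subset of $\bR^2$ is the zero set of a polynomial.

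We treat (a) and (b) together. For (a), let $\nu(g)\ud g$ and $g_0\ud0$, and let \emph{up} and \emph{down} add and subtract $1$. For (b), let $\nu(g)$ be the exponent of $2$ in $g$, with $\nu(0)=\infty$, and let $g_0\ud1$. Here \emph{up} doubles $g$, while \emph{down} requires $g$ to be even and halves it. In both cases $\nu(g_0)=0$, the two operations change $\nu(g)$ by $+1$ and $-1$, and the available conclusions are $\nu(g)\geq n$.

\smallskip\noindent\emph{The program.}
The colours are $\mathsf{free},\mathsf{wait},0,1,2$. Let $n_i$ be the number of cells of colour $i$, let $b\ud n_0+n_1+n_2$, and let $N$ be the number of cells that are not free. The locations are the states of $M$ and $\mathsf{load},\mathsf{over},\mathsf{rej},\mathsf{bad}$, and $\Bad$ is the location $\mathsf{bad}$. Initially the location is $\mathsf{load}$, all cells are free, and $g=g_0$. The transitions are as follows.
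\begin{enumerate}[(1)]
\item At $\mathsf{load}$, recolour a $\mathsf{wait}$ cell to $0$ and perform \emph{up}. If there is no $\mathsf{wait}$ cell, go to $q_0$.
\item At a state of $M$, simulate its instruction on the counters $n_1,n_2$. An increment of counter $i$ recolours a cell from $0$ to $i$; if $n_0=0$, it goes to $\mathsf{over}$ instead. A decrement recolours a cell from $i$ to $0$, and a zero test checks that no cell has colour $i$. From the rejecting state go to $\mathsf{rej}$. The accepting state has no transition.
\item At $\mathsf{over}$ or $\mathsf{rej}$, recolour a cell of colour $0$, $1$ or $2$ to $\mathsf{wait}$ and perform \emph{down}.
\item If $g=g_0$, then at $\mathsf{over}$ recolour a free cell to $\mathsf{wait}$ and go to $\mathsf{load}$, and at $\mathsf{rej}$ go to $\mathsf{bad}$.
\end{enumerate}
If $M$ halts, let $B$ be the largest sum of the counters along its run.

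\smallskip\noindent\emph{If $M$ rejects.}
Start with $B$ cells and perform rounds with $N=0,1,\dots,B$. A round loads all $N$ cells, simulates $M$, and unloads all $N$ cells by (3), which restores $g=g_0$. For $N<B$ the simulation ends at $\mathsf{over}$, and (4) starts the next round. For $N=B$ it ends at $\mathsf{rej}$, and (4) reaches $\mathsf{bad}$.

\smallskip\noindent\emph{If $M$ accepts.}
Call a shape \emph{allowed} if it uses only the above colours and locations, is not at $\mathsf{bad}$, has $N\leq B$, has $n_1=n_2=0$ if it is at $\mathsf{load}$, and has no $\mathsf{wait}$ cell if it is at a state of $M$. For an allowed shape put $\varepsilon\ud1$ in the following three cases, and $\varepsilon\ud0$ otherwise:
\begin{itemize}
\item it is at a state $q$ of $M$, and $(q,n_1,n_2)$ does not occur in the run of $M$;
\item it is at $\mathsf{over}$, and $N=B$;
\item it is at $\mathsf{rej}$.
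\end{itemize}
Let $J$ be the set of states that have an allowed shape and satisfy $\nu(g)\geq b+\varepsilon$. It is safe and contains $\Init$. We check that each transition preserves it.

In (1), either $b$ and $\nu(g)$ both grow by one, or we enter $(q_0,0,0)$, where $\varepsilon=0$. In (2), $b$, $N$ and $g$ do not change, so it suffices to show that $\varepsilon=0$ is preserved. If $\varepsilon=0$, the configuration lies on the run of $M$. It is therefore not rejecting, and a simulated instruction leads to the next configuration of the run. If the step goes to $\mathsf{over}$, then $N=n_1+n_2$ and the next configuration of the run has counter sum $N+1$, so $N<B$. In (3), $b$ and $\nu(g)$ both drop by one, while $N$ and $\varepsilon$ are unchanged. In (4), $\nu(g)=0$ forces $b=\varepsilon=0$. So the location is $\mathsf{over}$ and $N<B$, and the successor is in $J$. Thus $J$ is inductive.

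It remains to express $J$. Allowed shapes are closed under substructures, so they are defined by finitely many forbidden shapes. Deleting a cell from an allowed shape never increases $b+\varepsilon$. Indeed, deleting a cell of colour $0$, $1$ or $2$ lowers $b$ by one, deleting a $\mathsf{wait}$ cell cannot raise $\varepsilon$, and deleting a free cell changes nothing. Hence, on allowed shapes, the condition $\nu(g)\geq b+\varepsilon$ is equivalent to the conjunction of the sentences
\[
\text{``if $s$ embeds into the shape, then $\nu(g)\geq b(s)+\varepsilon(s)$'',}
\]
where $s$ ranges over the allowed shapes without free cells. These have at most $B$ cells, so the conjunction is finite. \qed
\end{proof}

Together, Theorems~\ref{th-templates} and~\ref{th-undec}~(a) separate equalities from inequalities. Over $\bR$ and $\bZ$, a complete inference procedure can leave the number of quantifiers open for the equalities of $L$, but it cannot do so even for lower bounds on one variable.

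\section{Future Work}

We have not determined the complexity of the problem for forests, where the cutoff comes from Kruskal's theorem. Since the lower bounds in Theorem~\ref{th-complexity} rely on labels, it is also natural to ask which restrictions on labels give an elementary cutoff. In practice one would run the loop of Algorithm~\ref{algo} for increasing widths, which finds an invariant as soon as the width allows it. A criterion that detects nonexistence well before width $\kappa(c)$ would make this approach useful on negative instances too. Finally, our features read a bounded number of cells. It remains open which aggregates over all cells, such as the sum of an array, can be added without losing decidability.

\end{document}
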